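\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bP}{{\bf P}}
\newcommand{\br}{{\bf r}}
\newcommand{\vin}{{\bf v}_{\textrm{in}}}
\newcommand{\vout}{{\bf v}_{\textrm{out}}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\tr}{\mathrm{tr}}

\title{Vertex Weights from Occupation Times:\\ A Short Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random walker crosses a finite connected graph from an ``in'' vertex to a different ``out'' vertex, choosing each step with probability proportional to a positive weight on the vertex it enters. Which vectors can occur as its expected occupation times? Cooper conjectured that they form the relative interior of the convex hull of the occupation vectors of individual walks, and he proved this for a family of graphs containing the trees and the complete graphs. We give a short proof that covers every finite connected graph at once. The weights are found by minimizing a single generating function. The two steps of the argument adapt known ideas from route choice and from exponential families, and both are proved in full.
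\end{abstract}

\section{Introduction}

A person working on a puzzle, or an animal exploring a maze, can be pictured as moving through a graph of states until a goal is reached. An observer can count the visits to each state, but cannot see how attractive the solver finds it. Cooper \cite{C} proposed to represent attractiveness by vertex weights that bias a random walk, and to estimate the weights by matching expected visit counts to observed ones. This raises the question of which counts can be matched at all.

Expected counts are averages over walks, and every walk from the start to its first arrival at the goal has positive probability. The expected counts therefore lie in the relative interior of the convex hull of the counts of such walks. Cooper conjectured that every point of this relative interior is attained (\cite{C}, Conjecture 1). His main result establishes the conjecture for a family that contains the trees and the complete graphs. It rests on four separate arguments: reductions for pendant vertices and for vertices with equal neighborhoods, and eigenvector computations for paths and for complete graphs.

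Closely related problems have been studied since. Kumar, Tomkins, Vassilvitskii and Vee \cite{KTVV} recover vertex weights from a stationary distribution (see also \cite{BCD}), and Maystre and Grossglauser \cite{MG} estimate them from the numbers of arrivals and departures at each vertex. Qu, Galichon, Gao and Ugander \cite{QGGU} identify both problems as instances of matrix scaling. We have not seen Cooper's conjecture addressed in this literature, but it can be reached from there in three stages. One constructs a table of edge crossings that is positive on every usable directed edge, applies the scaling theorem of Brualdi \cite{Bru} and Menon \cite{M} to obtain a table of product form with the same margins, and shows that the resulting balance equations determine the occupation times. On that route the existence of the weights comes from the scaling theorem, which needs a proof of its own.

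Here we prove the conjecture directly, for all finite connected graphs. We give each walk a probability proportional to the exponential of a linear function of its visit counts. A telescoping product shows that any such distribution comes from vertex weights, and one unconstrained minimization selects the distribution with the right mean. No classes of graphs, tables of edge crossings or balance equations are needed. Both ideas are known, and we credit them where they appear; our contribution is to combine them into a short solution of this problem.

The next section fixes the model and notation. The section after it contains the proof, and the last lists some questions that the proof leaves unanswered.

\section{The Model}

We mostly follow the notation of \cite{C}. Let $G$ be a finite connected graph with vertex set $V$, let $n = |V|$, and fix distinct vertices $\vin$ and $\vout$. Write $N(x)$ for the set of neighbors of $x$. Functions on $V$ are regarded as vectors in $\R^V$, with the usual dot product and norm.

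Call a walk $\omega = (v_0,\ldots,v_T)$, $T \geq 0$, ``stopped'' if $v_T$ is its one and only visit to $\vout$, and ``proper'' if in addition $v_0 = \vin$. Its ``trace'' $\tr_\omega \in \R^V$ records how many of $v_0,\ldots,v_T$ equal each vertex. Thus
$$
\theta \cdot \tr_\omega = \theta(v_0) + \cdots + \theta(v_T) \qquad \textrm{for all } \theta \in \R^V.
$$
Unless we say otherwise, $\omega$ ranges over the proper walks.

Given weights $\rho : V \rightarrow (0,\infty)$, the walker starts at $\vin$, moves from $x \neq \vout$ to $y \in N(x)$ with probability
$$
P(x,y) = \frac{\rho(y)}{\sum_{z \in N(x)} \rho(z)},
$$
and halts at $\vout$. It follows the proper walk $\omega$ with probability
$$
\bP_\rho(\omega) = \prod_{j=0}^{T-1} P(v_j,v_{j+1}) > 0.
$$

Let $p > 0$ be the least of these transition probabilities $P(x,y)$. Every vertex is joined to $\vout$ by a path with fewer than $n$ edges, so the probability that the walker has not halted after $kn$ steps is at most $(1-p^n)^k$. Hence $\bP_\rho$ is a probability distribution on the proper walks, and $T$ has an exponentially decaying tail. Write $\bE_\rho$ for the corresponding expectation. Since $|h \cdot \tr_\omega| \leq \|h\|(T+1)$, we have
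\begin{equation} \label{eq:tail}
\bE_\rho \left( e^{h \cdot \tr_\omega} \right) < \infty \qquad \textrm{for all } h \in \R^V \textrm{ sufficiently near } 0.
\end{equation}
In particular, the vector $\tau_\rho = \bE_\rho(\tr_\omega)$ of expected occupation times is finite.

\section{Solution Existence}

As in \cite{C}, Section 4, the equation $\tau_\rho = \br$ is ``solvable'' if some $\rho : V \rightarrow (0,\infty)$ satisfies it. Let $\Psi_G$ be the relative interior of the convex hull of the traces of proper walks, that is, its interior within the smallest affine subspace containing it. The conjecture asserts that solvability is equivalent to $\br \in \Psi_G$.

We begin with a way of producing weights. The construction is a Doob transform, familiar from logit route choice \cite{A} and randomized shortest paths \cite{SAFY}. What matters here is that, when the exponent is a sum over vertices, the transformed chain is exactly a vertex-weighted walk.

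\begin{lemma} \label{lemma:weights}
Let $\theta \in \R^V$ be such that $Z = \sum_\omega e^{\theta \cdot \tr_\omega}$ is finite. Then there are weights $\rho : V \rightarrow (0,\infty)$ with $\bP_\rho(\omega) = e^{\theta \cdot \tr_\omega}/Z$ for every proper walk $\omega$.
\end{lemma}

\begin{proof}
Let $\rho(x) \in (0,\infty]$ be the sum of $e^{\theta \cdot \tr_\eta}$ over all stopped walks $\eta$ that begin at $x$. Then $\rho(\vin) = Z$ and $\rho(\vout) = e^{\theta(\vout)}$. Sorting the walks by their first step gives
\begin{equation} \label{eq:step}
\rho(x) = e^{\theta(x)} \sum_{y \in N(x)} \rho(y) \qquad \textrm{for } x \neq \vout.
\end{equation}
So if $\rho$ is finite at $x \neq \vout$, it is finite on $N(x)$. Starting from $\vin$, we see that every value of $\rho$ that enters the probability of a proper walk is finite. Any infinite values are irrelevant, and we replace them by $1$. For a proper walk $\omega = (v_0,\ldots,v_T)$, equation (\ref{eq:step}) now gives
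\[
\bP_\rho(\omega) = \prod_{j=0}^{T-1} e^{\theta(v_j)} \frac{\rho(v_{j+1})}{\rho(v_j)}
= e^{\theta(v_0) + \cdots + \theta(v_{T-1})} \frac{\rho(\vout)}{\rho(\vin)}
= \frac{e^{\theta \cdot \tr_\omega}}{Z}. \qedhere
\]
\end{proof}

It remains to choose $\theta$. Fitting such an exponent to observed visit counts is the idea behind maximum entropy inverse reinforcement learning \cite{ZMBD}; see also \cite{DT}. To show that a fit exists, we use the classical minimization that locates the means of an exponential family (\cite{BN}, Chapter 9), which Rogers \cite{R} also used to construct martingale measures. The usual difficulty is that the minimum might lie on the edge of the region of convergence, where the gradient need not vanish. Lemma \ref{lemma:weights} and (\ref{eq:tail}) rule this out.

\begin{theorem} \label{thm:main}
Let $G$ be a finite connected graph with distinct vertices $\vin$ and $\vout$, and let $\br \in \R^V$. Then $\tau_\rho = \br$ is solvable if and only if $\br \in \Psi_G$.
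\end{theorem}

\begin{proof}
Let $K$ be the convex hull of the vectors $\tr_\omega - \br$, and let $\cS$ be their linear span. Then $\br \in \Psi_G$ exactly when $K$ contains a ball of $\cS$ centered at $0$.

Suppose first that $\tau_\rho = \br$. If $K$ contains no such ball, the supporting hyperplane theorem gives a nonzero $\theta \in \cS$ with $\theta \cdot (\tr_\omega - \br) \leq 0$ for all $\omega$. These numbers have mean $0$ under $\bP_\rho$, and every $\omega$ has positive probability, so they all vanish. Thus $\theta$ is orthogonal to $\cS$, a contradiction.

Conversely, suppose that $K$ contains the closed ball of $\cS$ with center $0$ and radius $\epsilon > 0$. Define $F : \R^V \rightarrow (0,\infty]$ by
$$
F(\theta) = \sum_\omega e^{\theta \cdot (\tr_\omega - \br)}.
$$
We claim that $F$ attains a finite minimum. It is finite at the constant vector $\theta \equiv -\log(2n)$, because at most $n^k$ walks have $k$ terms and each contributes $(2n)^{-k} e^{-\theta \cdot \br}$. It is unchanged when $\theta$ is projected orthogonally onto $\cS$, so we may take a minimizing sequence in $\cS$. For nonzero $\theta \in \cS$, the point $\epsilon \theta / \|\theta\|$ is a convex combination of the vectors $\tr_\omega - \br$. One of them therefore has dot product at least $\epsilon \|\theta\|$ with $\theta$, whence
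$$
F(\theta) \geq e^{\epsilon \|\theta\|}.
$$
The minimizing sequence is thus bounded, and by Fatou's lemma any of its limit points minimizes $F$ on $\R^V$. This proves the claim.

Fix a minimizer $\theta$. Then $Z = e^{\theta \cdot \br} F(\theta)$ is finite, so Lemma \ref{lemma:weights} supplies weights $\rho$, and for every $h \in \R^V$,
$$
\bE_\rho \left( e^{h \cdot (\tr_\omega - \br)} \right) = \frac{F(\theta + h)}{F(\theta)} \geq 1,
$$
with equality at $h = 0$. The left side is the moment generating function of $\tr_\omega - \br$. By (\ref{eq:tail}) it is finite near $0$, so it may be differentiated there under the expectation, and its gradient at $0$ is $\tau_\rho - \br$. The gradient vanishes at a minimum. Hence $\tau_\rho = \br$.
\end{proof}

Theorem \ref{thm:main} contains Cooper's results for paths and complete graphs (\cite{C}, Theorems 8 and 9). It also covers all trees and all other graphs reached by his two reductions (\cite{C}, Corollary 4 and Theorem 5). His normalization $\rho(\vout) = 1$ can be imposed by rescaling $\rho$, which does not change the walk. On a path his computation also yields the weights in closed form, whereas ours describes them through the minimizer of $F$.

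\section{Open problems}

The argument above does not settle the following questions.

\begin{enumerate}
\item In motivating the model, Cooper takes $\rho$ to be nonincreasing in the distance from $\vout$, although his definition of solvability does not require this. Which points of $\Psi_G$ are attained by weights of that kind?
\item The average trace of finitely many walkers may lie on the relative boundary of the convex hull, and then no positive weights match it. For given $G$ and $\rho$, how many independent walkers are needed to make this unlikely?
\item How unequal must the weights become as $\br$ approaches the relative boundary of $\Psi_G$? One would like sharp bounds on the least possible value of $\max \rho / \min \rho$ in terms of $n$, $\|\br\|$ and the radius $\epsilon$ used in the proof.
\end{enumerate}

\end{document}
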